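# Universal Multiclass Transductive Online Learning with Bandit Feedback: The Logarithm Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Wang (2026) characterized universal transductive online learnability over countable label spaces. They located the agnostic regret between $\sqrt T$ and $\tilde O(\sqrt T)$, and asked what happens when the learner is only told whether its prediction was correct. We show that under this bandit feedback a logarithmic factor is unavoidable. For linear classifiers with at least three classes in $\mathbb R^d$, $d\ge 9$, the optimal universal regret is exactly $\Theta(\sqrt{T\log T})$, although the instances are known and the labels are fixed in advance. The same holds for a class of VC dimension three whose regret under full supervision is $O(\sqrt T)$. These examples are as hard as a learnable class can be: we characterize bandit learnability and prove that every learnable class admits regret $O(\sqrt{T\log T})$. The characterization requires a second obstruction, the indifferent fan tree, and yields a trichotomy in the realizable case.

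## 1. Introduction

In online classification, a learner labels instances one at a time. Two things can make this hard: the learner does not know which instances are coming, and it may be told very little about the labels. The transductive model removes the first difficulty by announcing the instances in advance. This paper asks what the second one costs once the first is gone. We study *bandit feedback*, where the learner only finds out whether each prediction was right.

**Transductive Online Learning.** The model goes back to Ben-David, Kushilevitz and Mansour (1997). Hanneke, Moran and Shafer (2023) showed that its minimax mistake bound is constant, logarithmic or linear. Hanneke, Raman, Shaeiri and Subedi (2024) extended this to unbounded label spaces. For binary VC classes under full supervision, chaining gives regret $O(\sqrt T)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 8).

**Universal Learning.** Universal rates (Bousquet et al., 2021) allow the constants in a bound to depend on the data sequence. Our starting point is the work of Hanneke and Wang (2026), who described the universal transductive rates using the *indifferent* trees of Bousquet et al. (2023). A class is learnable exactly when it has no infinite indifferent Level-Constrained-Littlestone-Littlestone (LCLL) tree. Its agnostic regret is then $O(\sqrt T\log T)$, and cannot be $o(\sqrt T)$ unless the class is trivial. They ask whether this gap can be narrowed, and whether the theory extends to bandit feedback.

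**Bandit Feedback.** For a fixed label set and a class of finite Littlestone dimension, the known bandit regret bounds are $O(\sqrt{T\log T})$ (Daniely and Helbertal, 2013; Raman et al., 2024). Under full supervision the corresponding logarithm can be removed (Alon et al., 2021; Ashkezari and Ben-David, 2026). Erez et al. (2024) determine the worst-case bandit regret of finite classes up to logarithmic factors, so their lower bound does not decide this point. In the universal model without advance knowledge of the instances, Hanneke, Shaeiri and Wang (2025) proved that bandit feedback and full supervision admit the same learnable classes.

We answer the bandit question of Hanneke and Wang, keeping their definitions of realizability and regret. Informally, we prove the following.

- Multiclass linear classifiers force regret of order $\sqrt{T\log T}$. So does a class of VC dimension three.
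- No learnable class is harder: sublinear regret on all sequences implies regret $O(\sqrt{T\log T})$.
- A class is learnable exactly when it has neither an infinite indifferent LCLL tree nor an infinite indifferent *fan tree*. In particular, the equivalence between bandit feedback and full supervision fails in the transductive model.

The lower bound is the main contribution. It begins with a trade-off also used by Erez et al. (2024). A default label is best everywhere except on a small hidden set, and searching for that set is costly. If the candidate sets are disjoint, the learner can discard most of them quickly and spend its remaining effort on the survivors. We use overlapping candidates, namely thin slabs in a three-dimensional grid. A martingale argument shows that, however the learner searches, the surviving candidates continue to cover the upcoming instances without concentrating on any of them. The learner must therefore acquire $\Omega(\log T)$ bits at the price of a blind search.

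**Organization of the paper.** Section 2 gives the model and the theorems, and Section 3 gives two examples. Sections 4 and 5 treat the realizable and agnostic settings. The longer proofs are in the appendices.

## 2. Preliminaries and Main Results

**Model Setting.** Let $\mathcal X$ be an instance space, $\mathcal Y$ a countable label space, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a non-empty class. The adversary fixes sequences $X\in\mathcal X^{\mathbb N}$ and $Y\in\mathcal Y^{\mathbb N}$, and reveals $X$. At round $t$ the learner predicts $\hat Y_t$, possibly at random, and observes only $\mathbb I[\hat Y_t=Y_t]$. A learner consists of one such strategy for each $X$; we impose no regularity on its dependence on $X$.

**Definition 2.1.** Let $F(X)$ be the set of $y\in\mathcal Y^{\mathbb N}$ such that, for every $n$, some $h\in\mathcal H$ has $h(X_t)=y_t$ for all $t\le n$. For $Y^*\in F(X)$, put
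$$M(T)=\mathbb E\sum_{t\le T}\mathbb I[\hat Y_t\ne Y_t],\qquad \mathrm{Regret}(T)=M(T)-\sum_{t\le T}\mathbb I[Y^*_t\ne Y_t].$$
The *realizable* case is $Y=Y^*$. In the *agnostic* case $Y$ is arbitrary. Constants in $O(\cdot)$ may depend on the sequences.

The trees we need differ only in what is placed at a node, so we define them together.

**Definition 2.2 (Patterns).** A *pattern of length $n$* is a finite non-empty set $P\subseteq\mathcal Y^n$, whose elements we call words. It is an *LCL pattern* if it consists of the $2^n$ root-to-leaf words of a complete binary tree of depth $n$ in which sibling edges have different labels.

A set $A\subseteq\mathcal Y^{\mathbb N}$ *displays* $P$ if there are indices $i_1,\dots,i_n$, in any order and possibly repeated, such that each word of $P$ equals $(y_{i_1},\dots,y_{i_n})$ for some $y\in A$. A *cylinder* of $A$ is a set $\{y'\in A:y'_{\le m}=y_{\le m}\}$ with $y\in A$ and $m\ge0$.

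**Definition 2.3 (Indifferent Tree).** In an *infinite indifferent tree* for $\mathcal H$, each node $u$ carries a tuple $x_u$ of instances, a pattern $P_u$ of the same length, and a concept $h_u\in\mathcal H$. The node has one outgoing edge for each word of $P_u$. Two conditions must hold.

1. If $w$ is a proper ancestor of $u$, then $h_u(x_w)$ is the word on the edge leaving $w$ toward $u$.
2. If $w$ precedes $u$ in breadth-first order and $v$ descends from $u$, then $h_v(x_w)=h_u(x_w)$.

There are three kinds, according to the pattern at each node of depth $k\ge0$:

- a *Littlestone tree* has two words of length one;
- an *LCLL tree* has an LCL pattern of length $k+1$;
- a *fan tree* has $k+2$ words of length one.

The first two kinds are those of Hanneke and Wang.

A *$K$-class linear classifier* on $\mathbb R^d$ outputs the smallest $j\in\{0,\dots,K-1\}$ that maximizes $\langle w_j,x\rangle+b_j$. These classifiers include the $\{0,1\}$-valued indicators of open halfspaces.

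**Theorem 2.4.** *Let $\mathcal Y=\{0,\dots,K-1\}$ with $K\ge3$, and let $d\ge9$. Let $\mathcal H$ be the $K$-class linear classifiers on $\mathbb R^d$, or the indicators of open halfspaces in $\mathbb R^d$, or the class of VC dimension at most three in Example 3.2. There is a sequence $X$ such that, for every learner, some fixed $Y$ and $Y^*\in F(X)$ satisfy*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T)}{\sqrt{T\ln T}}\ge\frac1{1400}.$$
*For each of these classes, some learner has regret $O(\sqrt{T\log T})$ on all sequences.*

**Theorem 2.5.** *In the realizable case, exactly one of the following holds.*

1. *$\mathcal H$ has no infinite indifferent Littlestone tree. Some learner has $M(T)=O(1)$.*
2. *$\mathcal H$ has an infinite indifferent Littlestone tree, but no infinite indifferent LCLL tree or fan tree. Some learner has $M(T)=O(\log T)$, and every learner has $M(T)=\Omega(\log T)$ on some realizable sequence.*
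3. *$\mathcal H$ has an infinite indifferent LCLL tree or fan tree. Every learner has $\limsup_T M(T)/T\ge1/2$ on some realizable sequence.*

**Theorem 2.6.** *In the agnostic case, regret $O(\sqrt T)$ is achievable in case 1 of Theorem 2.5, and regret $O(\sqrt{T\log T})$ is achievable in case 2. In case 3, no learner has regret $o(T)$ on all sequences.*

Both upper bounds in Theorem 2.6 are best possible. For case 2 this is Theorem 2.4. For case 1, Hanneke and Wang (2026, Section 5) rule out regret $o(\sqrt T)$ whenever $|\mathcal H|\ge2$, even with full supervision.

## 3. Examples

**Example 3.1 (Learnable with full supervision, but not with bandit feedback).** Let $\mathcal X$ be the nodes of a tree in which each node of depth $k$ has children numbered $1,\dots,k+2$. For an infinite branch $\beta$, let $h_\beta(u)$ be the number of the child of $u$ on $\beta$ if $u\in\beta$, and $0$ otherwise. Let $\mathcal H$ consist of all $h_\beta$.

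Assign to each node $u$ the concept of any branch through $u$. A node preceding $u$ in breadth-first order is either an ancestor of $u$ or lies on no branch through $u$. So this is an infinite indifferent fan tree, and $\mathcal H$ is not learnable with bandit feedback.

On the other hand, for any two instances $u,w$, at most one value of $h(u)$ leaves $h(w)$ undetermined. That value is the child leading to $w$ if $w$ is a proper descendant of $u$, and otherwise it can only be $0$. Hence $\mathcal H$ realizes no LCL pattern of length two and has no infinite LCLL tree. By the theorem of Hanneke and Wang, it is learnable with full supervision.

**Example 3.2 (A hard class of VC dimension three).** Let $q_0<q_1<\cdots$ be the primes. Build a tree in which the children of a node $u$ of depth $k$ are the affine planes of $\mathbb F_{q_k}^3$. The instances of $u$ are the pairs $(u,x)$ with $x\in\mathbb F_{q_k}^3$. For a branch $\beta$, set $h_\beta(u,x)=1$ if $u\in\beta$ and $x$ lies in the plane that $\beta$ chooses at $u$, and set $h_\beta(u,x)=0$ otherwise. As in Example 3.1, the tree is indifferent for the class of all $h_\beta$.

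A shattered set receives the all-one labeling, so it lies along a branch. A label $1$ at a node determines all labels at its proper ancestors, so the set lies within a single node, and there within a plane. Among four coplanar points, one is in the affine hull of the others and cannot be the only one labeled $0$. Thus the VC dimension is at most three.

**Remark 3.3.** The two $\{0,1\}$-valued classes in Theorem 2.4 have regret $O(\sqrt T)$ under full supervision. For binary outcomes and a known set of $n$ instances, the minimax regret is bounded by the Rademacher average, which is $O(\sqrt n)$ for a VC class (Cesa-Bianchi and Lugosi, 2006, Chapter 8). Run that forecaster on epochs of doubling length, and replace each label outside $\{0,1\}$ by a fair coin. Such a round contributes zero expected regret both before and after the replacement. An unfinished epoch can be completed with fair coins in the same way.

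For $K=2$, bandit feedback reveals the label, so the assumption $K\ge3$ is needed.

## 4. Realizable Setting

We use two lemmas, both proved in Appendix A. The first is a Cantor–Bendixson argument, which takes the place of the Gale–Stewart games used by Hanneke and Wang.

Fix one of the three kinds of tree, and let $\mathcal P_k$ be the family of patterns it allows at depth $k$. A non-empty $G\subseteq F(X)$ is a *kernel* of this kind if each cylinder of $G$ displays a member of $\mathcal P_k$ for every $k$.

**Lemma 4.1.** *The class $\mathcal H$ has an infinite indifferent tree of a given kind if and only if some $F(X)$ contains a kernel of that kind. If $F(X)$ contains no such kernel, then it is a countable union of sets each of which, for some $k$, displays no member of $\mathcal P_k$.*

The second lemma turns finite lower bounds into universal ones. Call a pattern $P$ of length $n$ *$r$-hard* if, for every randomized $n$-round bandit learner, there are $p\in P$ and $z\in\mathcal Y^n$ such that its expected regret against $p$ on the labels $z$ is at least $r$. Call $P$ *realizably $r$-hard* if one can always take $z=p$.

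**Lemma 4.2.** *Let $R(n)$ be $(n-1)/2$, or $c\sqrt{n\ln n}$ with $c>0$. Suppose some $F(X)$ has a non-empty subset each of whose cylinders displays $R(n)$-hard patterns of arbitrarily large length $n$. Then there is a sequence $X'$ such that, for every learner, some $Y$ and $Y^*\in F(X')$ satisfy $\limsup_T \mathrm{Regret}(T)/R(T)\ge1$. If the patterns are realizably hard, one can take $Y=Y^*$.*

### 4.1 No Sublinear Mistake Bound

**Lemma 4.3.** *If $\mathcal H$ has an infinite indifferent LCLL tree or fan tree, then every learner has $\limsup_T M(T)/T\ge1/2$ on some realizable sequence.*

*Proof.* Lemma 4.1 supplies a kernel. An LCL pattern of length $n$ is realizably $n/2$-hard, because along a uniformly random word each label is uniform on two values given the earlier labels.

Each cylinder of a fan kernel displays $n$ distinct constant words of length $n$, by repeating one index. Choose one of these words uniformly and fix the learner's randomness. The learner can be correct at round $t$ only if the label is among the first $t$ guesses it would make under all-negative feedback. This has probability at most $t/n$. So the pattern is realizably $(n-1)/2$-hard; compare Raman et al. (2024, Lemma 18).

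In both cases Lemma 4.2 finishes the proof. ∎

### 4.2 Logarithmic Mistake Bound

Call $A\subseteq\mathcal Y^{\mathbb N}$ *tame* if there are constants $K,D\ge1$ such that $A$ takes at most $K$ values at each coordinate and has at most $(2n)^D$ prefixes of each length $n\ge1$.

**Lemma 4.4.** *If $\mathcal H$ has no infinite indifferent LCLL tree or fan tree, then every $F(X)$ is a countable union of tame sets.*

*Proof.* Apply Lemma 4.1 to both kinds and intersect the resulting pieces. Each intersection takes at most some number $K$ of values at each coordinate, and displays no LCL pattern of some length $k+1$. A Natarajan-shattered set gives an LCL pattern, so the Natarajan dimension is at most $k$. Rename the labels at each coordinate so that they lie in $\{1,\dots,K\}$. Natarajan's lemma (1989) then bounds the number of prefixes of length $n$ by $n^kK^{2k}$. ∎

**Lemma 4.5.** *If $F(X)=\bigcup_{i\ge1}A_i$ with each $A_i$ tame, then a deterministic learner makes $O(\log T)$ mistakes on every $Y\in F(X)$.*

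*Proof.* Let $K_i,D_i$ be the constants of $A_i$. Epoch $m\ge0$ ends at round $N_m=2^{2^m}$. During this epoch, let $V_i$ be the set of length-$N_m$ prefixes of $A_i$ that are consistent with all feedback so far. Take the least $i$ with $V_i\ne\emptyset$, and predict the most common current label in $V_i$.

A mistake removes at least a $1/K_i$ fraction of $V_i$. So index $i$ causes at most $1+K_iD_i\ln(2N_m)$ mistakes in the epoch. If $Y\in A_j$, no index larger than $j$ is ever used, and epoch $m$ has $O(2^m)$ mistakes. The epochs that begin by time $T\ge2$ satisfy $2^m\le2\log_2T$, and summing gives the claim. ∎

The matching lower bound is the argument of Hanneke and Wang. List an infinite indifferent Littlestone tree in breadth-first order. At each node on the current branch, follow an edge whose label the learner predicts with probability at most $1/2$. Lemma A.1 shows that this defines a realizable sequence, and on it $M(T)\ge\frac12\lfloor\log_2(T+1)\rfloor$.

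### 4.3 Constant Mistake Bound

Suppose $\mathcal H$ has no infinite indifferent Littlestone tree. A set displaying no two distinct words of length one has at most one element, so Lemma 4.1 makes every $F(X)$ countable. Enumerate $F(X)$, and follow the first sequence consistent with the feedback. Against the $j$-th sequence this makes fewer than $j$ mistakes.

By Lemma 4.3, such a class cannot also fall under case 3. This completes the proof of Theorem 2.5.

## 5. Agnostic Setting

For the upper bound we must compete with countably many tame sets at once, although they use unboundedly many labels in total. We give each set its own learning rate. The algorithm and the proof of the next lemma are in Appendix B.

**Lemma 5.1.** *If $F(X)$ is a countable union of tame sets, some learner has regret $O(\sqrt{T\log T})$ for all $Y$ and $Y^*\in F(X)$. If $F(X)$ is countable, some learner has regret $O(\sqrt T)$.*

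Together with Section 4, this proves Theorem 2.6.

For the lower bound, we first isolate what is needed from the hidden set.

**Definition 5.2.** A random subset $S$ of $\{1,\dots,n\}$ is *$q$-spread* if $n\le3q^3$, $|S|=q^2$ always, and for every $v$:

1. $\Pr[v\in S]\le1/q$;
2. $\sum_{w\in A}\Pr[v,w\in S]^2\le168\,q^{-4/3}$ for every set $A$ with $v\notin A$ and $|A|\le2q^2$.

Its *pattern* is the set of indicator words $\mathbf 1_S$ that have positive probability.

**Lemma 5.3.** *Suppose $\{0,1,2\}\subseteq\mathcal Y$. For all sufficiently large $q$, the pattern of any $q$-spread subset of $\{1,\dots,n\}$ is $\frac1{1400}\sqrt{n\ln n}$-hard.*

The idea is as follows. Label $1$ beats label $0$ by a margin $g$ inside $S$, and loses by $g$ outside. A learner with small regret can depart from label $0$ only $O(q^2)$ times. We show that only $O(q)$ of these probes land in $S$ before the likelihood of $S$ has grown by a power of $q$. They carry $O(g^2q)$ information, which is too little for that growth when $g$ is a small multiple of $\sqrt{\ln q/q}$. The complete proof is in Appendix C.

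The next two lemmas find spread sets among halfspaces. Let
$$V_q=\{1,\dots,q\}^2\times\{0,\dots,3q-1\},$$
listed in any order. Draw $a,b\in[0,1)$ and $c\in[0,q)$ independently and uniformly, and put $\ell(x,y)=ax+by+c$. The *random slab* is
$$S=\{(x,y,z)\in V_q:z=\lfloor\ell(x,y)\rfloor\}.$$

**Lemma 5.4.** *The random slab is $q$-spread.*

*Proof.* Clearly $|V_q|=3q^3$ and $|S|=q^2$. Given $a$ and $b$, the event $v\in S$ confines $c$ to an interval of length one, so it has probability at most $1/q$.

Let $w-v=(\Delta_x,\Delta_y,\Delta_z)\ne0$ and $r=\max(|\Delta_x|,|\Delta_y|)$. If $r=0$, the two points cannot both lie in $S$. Otherwise, $v,w\in S$ requires $|a\Delta_x+b\Delta_y-\Delta_z|<1$. This event depends only on $a,b$, has probability at most $2/r$, and is impossible unless $|\Delta_z|\le2r$. Hence $\Pr[v,w\in S]\le2/(qr)$, and for each $r$ at most $8r(4r+1)\le40r^2$ points $w$ make this probability positive. Splitting the sum at $r=q^{2/3}$ gives
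$$\sum_{w\in A}\Pr[v,w\in S]^2\le q^{2/3}\cdot\frac{160}{q^2}+2q^2\cdot\frac{4}{q^2q^{4/3}}=168\,q^{-4/3}.\qquad∎$$

**Lemma 5.5.** *Let $\mathcal H$ contain the indicators of open halfspaces in $\mathbb R^9$, and let $X$ enumerate $\mathbb Q^9$. There is a non-empty $G\subseteq F(X)$ each of whose cylinders displays the pattern of the random slab for every $q$.*

*Proof.* For an affine function $\theta$ on $\mathbb R^8$, let $h_\theta(\xi,\zeta)=\mathbb I[\zeta+\theta(\xi)<0]$. Call $\theta$ *generic* if $\zeta+\theta(\xi)\ne0$ on all of $\mathbb Q^9$. The generic functions are dense, since the others form countably many hyperplanes in parameter space. Let $G$ be the set of labelings of $X$ by $h_\theta$ with $\theta$ generic.

Each word $p$ of the slab pattern has positive probability, so it comes from some $\ell$ with no integer value on the grid. For this $\ell$, the polynomial $(z+\frac12-\ell(x,y))^2-\frac14$ is negative on $S$ and positive on $V_q\setminus S$. It has the form $z^2+\theta_p(\phi(v))$, where $\theta_p$ is affine and
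$$\phi(x,y,z)=(x,y,z,x^2,xy,y^2,xz,yz).$$

Now fix a cylinder of $G$. It is defined by finitely many strict inequalities, so it contains the labelings by all generic $\theta$ in some non-empty open set $O$. Choose $\theta_0\in O$ with rational coefficients, and a rational $\delta>0$ such that $\theta_0+\delta\theta_p\in O$ for all words $p$. Associate with each $v=(x,y,z)\in V_q$ the rational point
$$(\xi,\zeta)=\big(\phi(v),\ \delta z^2-\theta_0(\phi(v))\big).$$
At this point, $\zeta+(\theta_0+\delta\theta_p)(\xi)=\delta\,(z^2+\theta_p(\phi(v)))$. So $\theta_0+\delta\theta_p$ labels these points by $p$ with strict inequalities, and so does a nearby generic member of $O$. ∎

*Proof of Theorem 2.4.* For the two classes on $\mathbb R^d$, restrict to a nine-dimensional coordinate subspace. Lemmas 5.3, 5.4 and 5.5 then verify the hypothesis of Lemma 4.2.

For Example 3.2, a uniformly random affine plane $S\subseteq\mathbb F_q^3$ has $q^2$ points and satisfies $\Pr[v\in S]=1/q$. For $v\ne w$,
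$$\Pr[v,w\in S]=\frac1q\cdot\frac{q^2-1}{q^3-1}\le q^{-2}.$$
So $S$ is $q$-spread. Lemmas A.1 and 5.3 again verify the hypothesis of Lemma 4.2.

For the upper bound, each $F(X)$ is itself tame. For Example 3.2 this follows from the Sauer–Shelah lemma. For linear classifiers, a labeling of $n$ points is determined by the signs of $O(n)$ linear forms in a fixed number of parameters, and there are polynomially many such sign vectors. Now apply Lemma 5.1. ∎

**Remark 5.6.** Lemma 5.3 also has a consequence for uniform rates. Affine planes in $\mathbb F_q^3$ have Littlestone dimension at most three: predicting $1$ exactly on the affine hull of the known positive points makes at most three mistakes. Yet with three labels they force bandit regret $\Omega(\sqrt{T\log T})$ at horizon $T=q^3$. The logarithm in the bounds of Daniely and Helbertal (2013) and Raman et al. (2024) therefore cannot be removed, even for known instances and labels fixed in advance.

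## 6. Conclusion and Future Directions

Bandit feedback changes the universal transductive theory in two ways. Fan trees become a second obstruction to learning. Among the classes that remain learnable, the worst-case agnostic rate is exactly $\sqrt{T\log T}$, and linear classifiers attain it.

We have not determined the agnostic rate of every individual class in case 2. Two questions remain.

- What is the rate for thresholds on the line, or for halfspaces in dimension below nine?
- Against fixed label sequences, does some class have an optimal rate strictly between $\sqrt T$ and $\sqrt{T\log T}$?

## Appendix A. Kernels and Indifferent Trees

The first lemma is the standard use of indifference (Bousquet et al., 2023; Hanneke and Wang, 2026).

**Lemma A.1.** *Given an infinite indifferent tree, let $X$ list the blocks $x_u$ in breadth-first order. Each branch $\beta$ defines a sequence $y^\beta\in F(X)$ with the following properties.*

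1. *On the block of a node of $\beta$, it equals the word chosen by $\beta$.*
2. *For $u\in\beta$, its values on the blocks before $u$ depend only on $u$.*
3. *Each cylinder of $\{y^\beta:\beta\text{ a branch}\}$ displays $P_u$ for nodes $u$ of arbitrarily large depth.*

*Proof.* On block $w$, let $y^\beta$ equal $h_u(x_w)$ for any $u\in\beta$ that comes after $w$. Condition 2 of Definition 2.3 makes this independent of the choice of $u$. Realizability and property 2 follow at once, and property 1 is condition 1 of that definition.

Given $\beta$ and $m$, take any $u\in\beta$ deep enough that the blocks before $u$ cover the first $m$ rounds. All branches through $u$ agree with $y^\beta$ on those rounds, and together they produce every word of $P_u$. This is property 3. ∎

**Lemma A.2.** *Let $G\subseteq F(X)$ be non-empty. One can build an infinite indifferent tree for $\mathcal H$ in breadth-first order so that each node $u$ is assigned a cylinder $G_u$ of $G$, after which $P_u$ may be chosen as any pattern displayed by $G_u$.*

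*Proof.* Each node $u$ receives a sequence $y^u\in G$ when it is created; the root receives an arbitrary one. When $u$ is processed, let $m_u$ be the largest index used by an earlier node, or $0$ at the root. Set
$$G_u=\{y\in G:y_{\le m_u}=y^u_{\le m_u}\},$$
and choose $h_u\in\mathcal H$ agreeing with $y^u$ on $X_1,\dots,X_{m_u}$.

If $G_u$ displays the chosen pattern at indices $i_1,\dots,i_n$, put $x_u=(X_{i_1},\dots,X_{i_n})$. For each word, create a child $v$ and choose $y^v\in G_u$ having that word at these indices.

The numbers $m_u$ are nondecreasing in breadth-first order. By induction, $y^v$ agrees with $y^u$ through index $m_u$ for every descendant $v$ of $u$. This gives condition 2 of Definition 2.3. Condition 1 holds for the children of a node by construction, and for later descendants by condition 2. ∎

*Proof of Lemma 4.1.* A kernel gives a tree by Lemma A.2. For each of the three kinds, a set displaying a member of $\mathcal P_{k+1}$ also displays a member of $\mathcal P_k$. So a tree gives a kernel by Lemma A.1.

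For the second claim, call a set *small* if, for some $k$, it displays no member of $\mathcal P_k$. Subsets of small sets are small. Delete from $F(X)$ every cylinder that is a countable union of small sets, and call the remainder $G$. Since $\mathcal Y$ is countable, there are only countably many cylinders, so the deleted part is a countable union of small sets.

Suppose some cylinder of $G$ were small. The cylinder of $F(X)$ with the same prefix would then be a countable union of small sets, and would have been deleted. This is a contradiction, so $G$ is either empty or a kernel. ∎

*Proof of Lemma 4.2.* Use Lemma A.2 to build a tree whose $j$-th node carries an $R(n_j)$-hard pattern of length $n_j\ge\max(j,T_{j-1}^2)$, where $T_j=n_1+\dots+n_j$. Let $X'$ be its breadth-first listing.

Fix a learner. We choose a branch $\beta$ one node at a time, and take $Y^*=y^\beta$. On blocks off the branch we set $Y=Y^*$. Suppose the branch has reached the $j$-th node $u$. By Lemma A.1, all labels before its block are already determined. The learner's behavior on that block is therefore a randomized $n_j$-round strategy. Choose $p$ and $z$ as in the definition of hardness, put $Y=z$ on the block, and follow the edge $p$.

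Then $\mathrm{Regret}(T_j)\ge R(n_j)-T_{j-1}$. We have $T_{j-1}\le\sqrt{n_j}=o(R(n_j))$ and $R(T_j)/R(n_j)\to1$. Since the branch has infinitely many nodes, the claim follows. In the realizable case we take $z=p$ throughout. ∎

## Appendix B. Proof of Lemma 5.1

The algorithm combines expert advice under bandit feedback (Auer et al., 2002), the Prod update with multiple learning rates (Gaillard, Stoltz and van Erven, 2014), and implicit exploration (Neu, 2015).

Write $F(X)=\bigcup_{i\ge1}A_i$, where the $A_i$ are non-empty and tame with constants $K_i,D_i$. Repetitions are allowed. If $F(X)$ is countable, take the $A_i$ to be singletons.

Epoch $m\ge0$ consists of the $n=2^m$ rounds $n\le t<2n$. Put $\lambda=1$ in the singleton case and $\lambda=m+1$ otherwise. Put $\eta=\frac13\sqrt{\lambda/n}$, which is at most $1/3$.

An *expert* is a pair $e=(i,y)$, where $i\le m+1$ and $y$ is one of the $N_i$ prefixes of $A_i$ of length $2n$. It predicts $e_t=y_t$. It has learning rate $\eta_e=\eta/(2^iK_i)$ and initial weight $w(e)=2^{-i}/N_i$.

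**Algorithm (one round of an epoch).**

1. Set $p(e)\propto\eta_ew(e)$ and $Q(y)=\sum_{e:e_t=y}p(e)$. Predict $\hat Y_t\sim Q$.
2. For each expert, compute
$$z(e)=\frac{\mathbb I[\hat Y_t=Y_t=e_t]}{Q(e_t)+\eta_e},\qquad b(e)=\frac{\eta_e}{Q(e_t)+\eta_e},\qquad u(e)=z(e)+2b(e).$$
3. With $\bar u=\sum_ep(e)u(e)$, multiply $w(e)$ by $1+\eta_e(u(e)-\bar u)$.

The experts with index $i$ predict at most $K_i$ different labels in a round. Grouping them by label gives
$$\sum_ep(e)b(e)\le\sum_iK_i\cdot\frac{\eta}{2^iK_i}\le\eta.$$
Also $\sum_ep(e)z(e)\le\mathbb I[\hat Y_t=Y_t]$. Hence
$$0\le\bar u\le\mathbb I[\hat Y_t=Y_t]+2\eta\le5/3.$$
Since $\eta_e\le1/6$, the quantity $x=\eta_e(u(e)-\bar u)$ is at least $-1/2$, and the weights stay positive. The choice of $p$ makes the update preserve the total weight, so every weight stays at most one.

Fix $e$ and condition on the past. Write $r_t=\mathbb I[e_t=Y_t]$ and $b=b(e)\le1$. Then
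$$\mathbb Ez(e)=r_t(1-b)\ge r_t-b,\qquad \mathbb Ez(e)^2\le b/\eta_e,\qquad \mathbb Eu(e)^2\le b/\eta_e+8.$$
Use $\ln(1+x)\ge x-x^2$ and $x^2\le\eta_e^2(u(e)^2+\bar u^2)$ to obtain
$$\mathbb E\ln(1+x)\ge\eta_e(r_t+b-\mathbb E\bar u)-\eta_eb-11\eta_e^2\ge\eta_e\big(r_t-\Pr[\hat Y_t=Y_t]-8\eta\big).$$
Sum over any initial segment of the epoch and take expectations. Since the final weight is at most one, the regret against $e$ on that segment is at most
$$\frac{2^iK_i\ln(2^iN_i)}{\eta}+8\eta n.$$

For fixed $i$ we have $\ln(2^iN_i)=O(\lambda)$, so this bound is $O(\sqrt{\lambda n})$. A comparator $Y^*\in A_i$ is represented by an expert in all but finitely many epochs. Summing over the epochs gives both claims. ∎

## Appendix C. Proof of Lemma 5.3

Throughout, $q$ is sufficiently large. Put
$$g=\frac1{100}\sqrt{\frac{\ln q}{q}}\le\frac1{10},\qquad B=q^{1/8}.$$

**The labels.** Draw $S$. Let $\sigma_t=1$ for $t\in S$ and $\sigma_t=-1$ otherwise. Before play begins, draw the labels independently given $S$, with
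$$\Pr[Y_t=0]=\tfrac25,\qquad \Pr[Y_t=1]=\tfrac25+\sigma_tg,\qquad \Pr[Y_t=2]=\tfrac15-\sigma_tg.$$
The comparator is $\mathbf 1_S$. In every round, its label is more likely than each other label by at least $g$. So the expected regret is at least $g\,\mathbb EW$, where
$$W=\#\{t:\hat Y_t\ne\mathbf 1_S(t)\}.$$
We will show that
$$\Pr[W\le q^2/2]\le1/2.\tag{1}$$

It suffices to prove (1) for deterministic learners. Call a round a *probe* if $\hat Y_t\ne0$, and let $J_t$ be its indicator. Then $J_t$ is determined by the feedback before round $t$.

A learner that makes $2q^2$ probes already has $W\ge q^2$. Forcing it to predict $0$ from that point on does not change the event in (1). We may therefore assume that $\sum_tJ_t\le2q^2$.

**Likelihood ratios.** Let $P_0$ be the law of the feedback when $\sigma_t=-1$ for all $t$, and let $\mathbb E_0$ be expectation under $P_0$. Let $\xi_t$ be the probability of the feedback bit observed at round $t$ under $\sigma_t=1$, divided by its probability under $\sigma_t=-1$.

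If $\hat Y_t\notin\{1,2\}$, then $\xi_t=1$. Otherwise the two success probabilities differ by $2g$, and the one for $\sigma_t=-1$ lies in $[1/5,2/5]$. In all cases, therefore,
$$|\xi_t-1|\le10gJ_t,\qquad \mathbb E[\ln\xi_t\mid\text{past},\ \sigma_t=1]\le\frac{(2g)^2}{4/25}J_t=25g^2J_t.\tag{2}$$
The second bound uses the fact that relative entropy is at most the $\chi^2$ divergence.

The likelihood ratio of $S$ against $P_0$ after $t$ rounds is $L_t(S)=\prod_{s\le t,\,s\in S}\xi_s$. Let $\tau_S$ be the first $t$ with $L_t(S)\ge B$, or $\infty$ if there is none. Define
$$I_t(S)=J_t\,\mathbb I[t\in S,\ t\le\tau_S],\qquad H=\sum_tI_t(S).$$
Thus $H$ counts the probes that land in $S$ up to time $\tau_S$.

**Step 1: the surviving candidates do not concentrate.** Write $\mathbb E_S$ for averaging over the prior on $S$ with the feedback held fixed. For each $v$, put
$$\Phi_t(v)=\mathbb E_S\big[\mathbb I[v\in S]\,L_{t\wedge\tau_S}(S)\big].$$
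Under $P_0$ this is a martingale in $t$. It starts at $\Pr[v\in S]\le1/q$, and it never exceeds $2B$ because $\xi_t\le2$. Its increments are
$$\Phi_t(v)-\Phi_{t-1}(v)=(\xi_t-1)\,\mathbb E_S\big[\mathbb I[v\in S]\,I_t(S)L_{t-1}(S)\big].$$
On the event $t\le\tau_S$ we have $L_{t-1}(S)<B$. By (2), the increment is therefore bounded in absolute value by the predictable quantity
$$c_t=10gB\,J_t\Pr[t,v\in S].$$
There are at most $2q^2$ probes, so Definition 5.2 gives, on every path,
$$\sum_{t<v}c_t^2\le100g^2B^2\cdot168\,q^{-4/3}\le2q^{-25/12}\ln q.$$

By Hoeffding's lemma, $\exp\big(\alpha(\Phi_t(v)-\Phi_0(v))-\frac{\alpha^2}2\sum_{s\le t}c_s^2\big)$ is a $P_0$-supermartingale for every $\alpha>0$. Markov's inequality with the best $\alpha$ gives
$$P_0\big[\Phi_{v-1}(v)>2/q\big]\le\exp\Big(-\frac{q^{1/12}}{4\ln q}\Big).\tag{3}$$

**Step 2: few probes land in $S$.** The variable $I_t(S)$ depends only on $S$ and the feedback before round $t$. Changing measure and then using (3),
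$$\begin{aligned}\mathbb EH&=\sum_t\mathbb E_0\mathbb E_S\big[I_t(S)L_{t-1}(S)\big]\le\sum_t\mathbb E_0\big[J_t\Phi_{t-1}(t)\big]\\&\le\frac2q\cdot2q^2+3q^3\cdot2B\exp\Big(-\frac{q^{1/12}}{4\ln q}\Big)\le5q.\end{aligned}\tag{4}$$

**Step 3: these probes rarely raise the likelihood to $B$.** Let
$$\Lambda=\ln L_{n\wedge\tau_S}(S)=\sum_tI_t(S)\ln\xi_t.$$
By (2) and (4),
$$\mathbb E\Lambda\le25g^2\cdot5q=\frac{\ln q}{80}.$$
Given $\sigma_t=1$ and the past, $1/\xi_t$ has mean one. Hence $\mathbb Ee^{-\Lambda}=1$, and the negative part of $\Lambda$ has expectation at most one. If $\tau_S\le n$, then $\Lambda\ge\ln B=\frac18\ln q$. Markov's inequality for the positive part of $\Lambda$ gives
$$\Pr[\tau_S\le n]\le\frac1{10}+\frac8{\ln q}.$$

**Conclusion.** If $W\le q^2/2$, then at least $q^2/2$ rounds of $S$ are probes. In that case either $\tau_S\le n$ or $H\ge q^2/2$. By Step 3 and (4),
$$\Pr[W\le q^2/2]\le\frac1{10}+\frac8{\ln q}+\frac{10}q\le\frac12.$$
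This proves (1). So every learner has expected regret at least
$$\frac{gq^2}4=\frac{\sqrt{q^3\ln q}}{400}\ge\frac{\sqrt{n\ln n}}{1400},$$
where we used $n\ln n\le12q^3\ln q$. This is an average over $S$ and the labels, so some fixed word of the pattern and some fixed label sequence give at least this much regret. ∎
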